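# Instance-Wise Sample Complexity of Learning Time-Invariant LQG Controllers from Input, State, and Output Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much input, state, and output data a given linear Gaussian plant requires before an output-feedback controller can be learned for it. We consider positive definite noise covariances, linear time-invariant controllers of any order, and learners that may abstain but must rarely return a destabilizing controller. For every stabilizable and detectable plant, the number of open-loop trajectories needed to stabilize is governed by an optimal Linear Quadratic Gaussian (LQG) cost whose weights are the inverse covariances of the data. Our upper and lower bounds agree up to factors polynomial in the dimensions, in a closed-loop time constant, and in the noise-normalized norms of the state matrix and of the pseudoinverse of the output matrix. A similar statement holds for attaining a given cost, with an accuracy slack. For norm-bounded plants with identity weights and covariances, we prove without spectral assumptions that stabilization can be learned from experiments of polynomial state and input energy if and only if the optimal LQG cost is polynomial.

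## I. Introduction

We study the plant
$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t), \tag{1}
$$
with $n$ states, $m$ inputs, and $p$ outputs. A *controller* $K$ is a causal, linear, time-invariant (LTI) system from $y$ to $u$, of any finite order. If $K$ stabilizes (1) internally, its LQG cost is
$$
J(K)=\lim_{t\to\infty}\mathbb E\big[x(t)^{\mathsf T}Q_xx(t)+u(t)^{\mathsf T}R_uu(t)\big], \tag{2}
$$
where $Q_x\succeq0$ is nonzero and $R_u\succ0$. The minimum of (2) is denoted by $J^*$. We assume that

- **(A1)** $x(0)$ and all $w(t)$, $v(t)$ are independent, zero-mean, and Gaussian, with covariances $\Sigma_0,Q_w,R_v\succ0$;
- **(A2)** $(A,B)$ is stabilizable and $(A,C)$ is detectable.

Al Makdah and Pasqualetti [1] learn the LQG controller of a possibly unstable plant from $N$ experiments of length $T$. The state is recorded in the experiments but is unavailable to the controller. Their errors decay as $1/\sqrt N$, up to a truncation term, once $N$ exceeds a threshold that depends on the plant and on $T$. They leave the effect of $T$ to future work. Our question is how large $N$ must be, for the plant at hand, before *any* method can succeed.

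**Related work.** Sufficient sample sizes for linear quadratic control are given in [1]–[4]. For state feedback, the leading $1/N$ term of the excess cost is known for each plant [5], [6]. This term applies after a burn-in period, and the burn-in conditions compared in [7] are sufficient but not necessary. Lower bounds for output feedback, and their relation to fragile plants, appear in [8].

Stabilization can be exponentially expensive to learn [9]–[11]. These results construct particular hard families, and [10] asks when polynomial complexity can be guaranteed. Experiments with bounded, deterministic errors are studied in [12]. To our knowledge, no earlier statistical lower bound for stabilization applies to every plant and every controller order and comes with a comparable upper bound.

Our upper bound combines known ideas: robust synthesis over a confidence set [2], [13] and least squares from many trajectories [14]. The quantity that it involves is a single-policy coverage coefficient, as in offline reinforcement learning [15], and is related to the regularizer of [16]. The new part is the converse. It draws on the reduction of gain margins and simultaneous stabilization to analytic functions with omitted values [17], [18]. It also uses the principle, which goes back to Littlewood, that omitting a geometric sequence of values forces polynomial growth.

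**Contributions of the paper.** All results concern LTI controllers and the safe learners defined in Section II.

1. We characterize, for each plant, the number of open-loop trajectories needed to stabilize and, with an accuracy slack, to attain a given cost. The bounds agree up to polynomial factors in the dimensions and in the quantities $\tau$ and $\nu$ of (6) and (7).
2. For plants with identity weights and covariances, we show that the required number of samples $NT$ is essentially $J^*$, for every $T$. This holds up to polynomial factors in the dimensions, the norms of $A,B,C,C^\dagger$, and the norm of the resolvent of $A$ on the unit circle.
3. With no condition on the resolvent or on $C^\dagger$, we show that the state and input energy needed to learn to stabilize such a plant is polynomially related to $J^*$, even for adaptive experiments.
4. We bound from below the input energy needed for any plant in terms of its unstable eigenvalues. An example shows that the restriction to time-invariant controllers cannot be dropped from our argument.

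**Organization of the paper.** Section II defines the learning problem. Section III states the results, and Section IV lists open questions. The Appendix contains the proofs.

**Notation.** We write $d=n+m+p$, $\xi=(x,u)$, and $W=\mathrm{blkdiag}(Q_w,R_v)$, with $W_w=Q_w$ and $W_v=R_v$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$, and $\dagger$ denotes the pseudoinverse. Transfer functions are power series $M(\zeta)=\sum_tM_t\zeta^t$ in $\zeta=1/z$, with $\|M\|_\infty=\max_{|\zeta|\le1}\|M(\zeta)\|$. The open unit disc is $\mathbb D$. The symbols $c_0,c_1,\dots$ and $\delta_0<1/e$ denote positive absolute constants.

## II. Problem formulation and preliminary results

As in [1], the data consist of $N\ge1$ independent trajectories of (1), driven by independent inputs $u(t)\sim\mathcal N(0,\Sigma_u)$ with $\Sigma_u\succ0$. Each trajectory records
$$
\big(x(t),\,y(t),\,u(t),\,x(t+1)\big),\qquad t=0,\dots,T-1. \tag{3}
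$$
The data in [1] also include $y(T)$, in which case our lower bounds hold with $T+1$ in place of $T$. The covariance of one trajectory is
$$
\Gamma=\sum_{t=0}^{T-1}\mathbb E\big[\xi(t)\xi(t)^{\mathsf T}\big]=\mathrm{blkdiag}(\Gamma_x,\Gamma_u),\qquad \Gamma_u=T\Sigma_u. \tag{4}
$$

Some results allow a *general experiment*. It records the signals in (3) for a fixed finite number of steps, chooses each input as any randomized function of everything observed so far, and may restart from a fresh initial state.

**Definition II.1 *(Safe learner)*.** A learner maps the data, possibly at random, to a controller or to an abstention. It is *$\delta$-safe* if, for every plant of the given dimensions that satisfies (A1), it returns a non-stabilizing controller with probability at most $\delta$. □

**Remark 1 *(The lower bounds are local)*.** Some requirement on other plants is needed to rule out a learner that simply guesses the right controller. Our lower bounds use safety only on a finite list of plants. These have the true noise covariances, and their data distributions are within Kullback–Leibler divergence $O(\log(1/\delta))$ of the true one. The learner may know this list. In particular, with less data than our stabilization bounds require, a learner that never abstains fails with probability greater than $\delta$ on some plant in the list. □

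For a stabilizing $K$, let $\Phi_K$ be the closed-loop map from $(w,v)$ to $(x,u)$, with blocks $\Phi_{xw},\Phi_{xv},\Phi_{uw},\Phi_{uv}$. Define $M_K=\Gamma^{-1/2}\Phi_KW^{1/2}$ and the *coverage cost*
$$
V(K)=\sum_t\|M_{K,t}\|_{\mathrm F}^2=\lim_{t\to\infty}\mathbb E\big[x(t)^{\mathsf T}\Gamma_x^{-1}x(t)+u(t)^{\mathsf T}\Gamma_u^{-1}u(t)\big]. \tag{5}
$$
Thus $V$ is an LQG cost that measures closed-loop signals against the signals seen in the experiments. The *time constant* $\tau(K)$ is the least $\tau\ge1$ such that
$$
\sum_te^{2t/\tau}\|M_{K,t}\|_{\mathrm F}^2\le2V(K). \tag{6}
$$
If $K$ has order $n$ and the closed loop has spectral radius $\rho$, then $\tau(K)\le50n/(1-\rho)$ by Lemma A.2. Finally, let
$$
\nu=1+(3+\|\bar A\|)^2\|\bar C^\dagger\|^2,\qquad \bar A=Q_w^{-1/2}AQ_w^{1/2},\quad \bar C=R_v^{-1/2}CQ_w^{1/2}. \tag{7}
$$

We use three standard facts [20], [21].

**(F1)** The maps $\Phi_K$ of the stabilizing controllers form an affine set. For positive definite weights, the LQG cost is minimized by an LQR gain applied to the current Kalman estimate.

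**(F2)** Every such map satisfies
$$
\begin{bmatrix}zI-A&-B\end{bmatrix}\Phi_K=\begin{bmatrix}I&0\end{bmatrix},\qquad
\Phi_K\begin{bmatrix}zI-A\\-C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}.
$$
The blocks $\Phi_{xw}$, $\Phi_{uw}$, and $\Phi_{xv}$ vanish at $\zeta=0$.

**(F3)** Perturbing the plant by $\Delta=\left[\begin{smallmatrix}\Delta_A&\Delta_B\\\Delta_C&0\end{smallmatrix}\right]$ amounts to adding $\Delta\xi$ to $(w,v)$. If $\mathcal A$ and $\mathcal A'$ are the closed-loop state matrices before and after the perturbation, then
$$
\det(I-\zeta\mathcal A')=\det(I-\zeta\mathcal A)\det\big(I-\Delta\Phi_K(\zeta)\big),\qquad \Phi_K'=\Phi_K(I-\Delta\Phi_K)^{-1}.
$$

All our upper bounds, apart from Example 1, are attained by one learner.

**The robust learner.** Given $\varepsilon\in(0,1]$ and $\delta\le\delta_0$, set
$$
\eta=\varepsilon/20,\qquad \beta=c_0\sqrt{(d+\log(1/\delta))/N}.
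$$
Abstain if $\beta>\eta$. Otherwise, estimate $(A,B)$ by regressing $x(t+1)$ on $\xi(t)$, and $C$ by regressing $y(t)$ on $x(t)$. Let the diagonal blocks of $\hat W$ be the two empirical residual covariances, and let $\hat\Gamma=\frac1N\sum\xi\xi^{\mathsf T}$, summed over all data. Hats on $\Phi$ and $J$ refer to this estimated plant. Call $K$ *feasible* if it stabilizes the estimated plant and
$$
\|\hat\Gamma^{-1/2}\hat\Phi_K\hat W^{1/2}\|_\infty\le\eta/\beta. \tag{8}
$$
Abstain if no controller is feasible. Otherwise, return a feasible $K$ whose cost $\hat J(K)$ is within a factor $1+\eta$ of the feasible infimum.

This program is convex in the Youla parameter and requires no prior information on the plant. Unlike the formulas of [1], it forms a model. We make no claim about its running time.

## III. Sample complexity of LQG control for a given plant

We begin with stabilization. Let $K_\infty$ be the LQG controller with weights $(\Gamma_x^{-1},\Gamma_u^{-1})$. Write $V_\infty=V(K_\infty)=\min_KV(K)$ and $\tau_\infty=\tau(K_\infty)$.

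**Theorem III.1 *(Trajectories needed to stabilize)*.** Assume (A1)–(A2), the open-loop data (3), and $\delta\le\delta_0$.

(i) If a $\delta$-safe learner returns a controller with probability at least $1/2$, then
$$
N\ge\frac{c_1V_\infty\log(1/\delta)}{d^2\,\nu\,\tau_\infty^3}.
$$

(ii) The robust learner is $\delta$-safe. With $\varepsilon=1$, it returns a stabilizing controller with probability at least $1-\delta$ whenever
$$
N\ge c_2\,\tau_\infty(1+V_\infty)\big(d+\log(1/\delta)\big).\qquad\square
$$

The proof is in Appendix C. Both bounds are linear in $V_\infty$. Since $N\ge1$, they differ by a factor $O(d^3\nu\tau_\infty^4)$, whereas $V_\infty$ can be exponential in $n$. Two Riccati equations determine $V_\infty$, and the horizon $T$ enters only through $\Gamma$.

We turn to performance. For $\lambda>0$, let $K_\lambda$ be the LQG controller with weights
$$
\big(Q_x+\lambda\Gamma_x^{-1},\;R_u+\lambda\Gamma_u^{-1}\big).
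$$
It minimizes $J+\lambda V$. Write $J_\lambda=J(K_\lambda)$, $V_\lambda=V(K_\lambda)$, and $\tau_\lambda=\tau(K_\lambda)$.

**Theorem III.2 *(Trajectories needed to attain a cost)*.** Under the assumptions of Theorem III.1, the following hold for every $\lambda>0$.

(i) If a $\delta$-safe learner returns a stabilizing controller of cost at most $J_\lambda$ with probability at least $1/2$, then
$$
N\ge\frac{c_1V_\lambda\log(1/\delta)}{d^2\,\nu\,\tau_\lambda^3}.
$$

(ii) The robust learner returns a stabilizing controller of cost at most $(1+\varepsilon)J_\lambda$ with probability at least $1-\delta$ whenever
$$
N\ge c_2\,\varepsilon^{-2}\tau_\lambda(1+V_\lambda)\big(d+\log(1/\delta)\big).
$$
Part (ii) also holds with any stabilizing controller in place of $K_\lambda$. □

The proof is also in Appendix C. The points $(V_\lambda,J_\lambda)$ trace the Pareto curve between coverage and cost, and $J_\lambda\to J^*$ as $\lambda\to0$. Up to the stated factors and the slack $\varepsilon$, this curve is the best learning curve available for the plant. The learner does not need to know $\lambda$. We do not claim that the power of $\varepsilon$ is optimal.

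The bounds become explicit for a broad class of plants. Call the problem *normalized* if $Q_x,R_u,Q_w,R_v,\Sigma_0$, and $\Sigma_u$ are identity matrices.

**Corollary III.3 *(Samples versus optimal cost)*.** Consider a normalized problem satisfying (A2). Let $\kappa\ge1$ bound $\|A\|$, $\|B\|$, $\|C\|$, $\|C^\dagger\|$, and $\max_{|z|=1}\|(zI-A)^{-1}\|$. There is an absolute constant $a$ such that the following hold for the data (3), every $T\ge1$, and every $\delta\le\delta_0$.

(i) A $\delta$-safe learner that returns a controller with probability at least $1/2$ needs
$$
NT\ge(d\kappa)^{-a}\,(J^*-2n\kappa^2)\log(1/\delta).
$$

(ii) The robust learner attains cost at most $(1+\varepsilon)J^*$ with probability at least $1-\delta$ whenever
$$
NT\ge(d\kappa)^{a}\,\varepsilon^{-2}(J^*+T)\log(1/\delta).\qquad\square
$$

See Appendix D for the proof. The plant may be unstable: for instance, $A$ may be twice an orthogonal matrix. For these plants, stabilization is nearly as hard as constant-factor optimality. Longer experiments reduce the required $N$ only in proportion to $1/T$, up to the stated factors, even when the recorded states grow exponentially.

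Theorem III.1 is weak when $\tau_\infty$ or $\nu$ is very large, as happens for a barely controllable mode on the unit circle. The next result is coarser but involves neither quantity. The *energy* of an experiment is
$$
\mathcal E=\mathbb E\sum\big(\|x(t)\|^2+\|u(t)\|^2\big),
$$
where the sum runs over all of its steps.

**Theorem III.4 *(Learning is hard exactly when control is hard)*.** Consider a normalized problem satisfying (A2), with $\|A\|,\|B\|,\|C\|\le\kappa$ and $\kappa\ge1$. Let $\delta\le\delta_0$.

(i) If a $\delta$-safe learner uses a general experiment and returns a controller with probability at least $1/2$, then
$$
J^*\le c_3\,d^4\kappa^8(1+\mathcal E)^5.
$$

(ii) The robust learner stabilizes the plant with probability at least $1-\delta$ from open-loop experiments with $T=1$ and
$$
\mathcal E\le c_3\,d^2(J^*)^2\big(d+\log(1/\delta)\big).\qquad\square
$$

See Appendix E for the proof. A norm-bounded family of normalized plants can therefore be safely stabilized with energy polynomial in $d$ if and only if its optimal cost is polynomial in $d$. This answers a version of the question in [10]. The versions differ in that we take isotropic noise and charge for the state as well as the input.

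Our last theorem charges only for the input. Let $\mathcal E_u=\mathbb E\sum\|u(t)\|^2$ and $q=\min\{m,p\}$. Let $\mathcal M(A)=\prod_i\max\{1,|\mu_i|\}$, where $\mu_i$ are the eigenvalues of $A$.

**Theorem III.5 *(Input energy and instability)*.** Assume (A1), $B\ne0$, and $\delta\le\delta_0$. If a $\delta$-safe learner uses a general experiment and returns a controller with probability at least $1/2$, then
$$
\mathcal E_u\ge\frac{c_1\log(1/\delta)}{d^5\,\|Q_w^{-1/2}B\|^2}\,\max\Big\{0,\big(\mathcal M(A)/e\big)^{1/q}-1\Big\}^2.
$$
This holds even if $B$ is the only unknown. □

See Appendix F for the proof. Exponential hardness is thus not confined to special constructions. It holds for every family in which $\|Q_w^{-1/2}B\|$ and $q$ are bounded, $d=O(n)$, and a fixed fraction of the eigenvalues have modulus at least a fixed number greater than one.

**Example 1 *(Time-invariant versus periodic controllers)*.** Let $n\ge4$ and $\zeta_i=1-2/n+i/n^3$ for $i=1,\dots,n$. Take
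$$
A=\mathrm{diag}(1/\zeta_i),\qquad B=(1,\dots,1)^{\mathsf T},\qquad C=Q_w=R_v=I,
$$
and suppose that only $B$ is unknown. Here $\mathcal M(A)\le16$. Nevertheless, Appendix F shows that safely learning an LTI controller requires input energy $n^{\Omega(n)}$, while safely learning a linear *periodic* controller requires only $O(\log(n/\delta))$. This is a statistical counterpart of the advantage of periodic control for gain margins [19]. □

## IV. Conclusion

We have shown that the data needed to safely learn an LTI controller for a given plant are governed by an LQG cost weighted with the inverse covariance of the data, up to explicit polynomial factors. For normalized, norm-bounded plants, polynomial learning energy is equivalent to polynomial optimal cost. The sharp powers of $d$, $\tau$, and $\varepsilon$ remain open. So do the cases of singular process noise and of periodic controllers, and matching upper bounds when the state is not recorded.

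## Appendix

### A. Technical lemmas

We use Montel's theorem [22]: analytic functions on $\mathbb D$ that omit two fixed values have a subsequence converging locally uniformly to an analytic function or to infinity.

**Lemma A.1 *(A large analytic function takes many real values)*.** There is a fixed finite set $\mathcal Z\subset\mathbb R\setminus\{0\}$ with the following property. For $\tau\ge1$, let
$$
r=e^{-1/\tau},\qquad \ell=\lceil\log_4(3\tau)\rceil,\qquad L=\lceil5\ell/4\rceil.
$$
Let $\omega=5^k\sigma$, with $(k,\sigma)$ uniform on $\{0,\dots,L-1\}\times\mathcal Z$. If $g$ is analytic on $\mathbb D$, $g(0)=0$, and $\max_{|\zeta|\le r}|g(\zeta)|>210\,\tau^{3/2}$, then
$$
\mathbb P\big[\omega\in g(\mathbb D)\big]\ge\frac1{5|\mathcal Z|}.
$$

*Proof.* We first find $\mathcal Z$ such that, for every $f$ analytic on $\mathbb D$,
$$
|f(0)|\le1\ \text{ and }\ f\text{ omits }\mathcal Z\quad\Longrightarrow\quad|f(\zeta)|\le5\ \text{ for }|\zeta|\le3/5. \tag{9}
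$$
Suppose that each set $\mathcal Z_h=\{\pm j/h:1\le j\le h^2\}$ admits a counterexample $f_h$. All $f_h$ omit $\pm1$ and satisfy $|f_h(0)|\le1$. By Montel's theorem, a subsequence converges locally uniformly to an analytic $f$. This limit has $|f(0)|\le1$ and $\max_{|\zeta|\le3/5}|f|\ge5$, so it is not constant.

If $f$ took a real value, then by Rouché's theorem all late terms of the subsequence would take every value in a fixed neighborhood of it. That neighborhood meets $\mathcal Z_h$ for large $h$, which is impossible. Hence $f$ maps $\mathbb D$ into the upper or the lower half-plane. The Schwarz lemma then gives
$$
|f(\zeta)|\le|f(0)|\,\frac{1+|\zeta|}{1-|\zeta|}\le4\qquad\text{for }|\zeta|\le3/5,
$$
a contradiction. This proves (9).

Call $k$ *good* if $g$ omits $5^k\mathcal Z$. Suppose that there are good indices $0\le k_1<\dots<k_\ell\le L-1$, and fix $|\zeta|\le r$. We have $(1+r)/(1-r)\le3\tau\le4^\ell$. Hence there are points $0=\chi_0,\dots,\chi_\ell=\zeta$ whose consecutive pseudohyperbolic distances are at most $3/5$.

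Apply (9) to $5^{-k_i}g$ composed with a disc automorphism that sends $0$ to $\chi_{i-1}$. It shows that $|g(\chi_{i-1})|\le5^{k_i}$ implies $|g(\chi_i)|\le5^{k_i+1}$. By induction,
$$
|g(\zeta)|\le5^L\le5\cdot8^\ell\le5(12\tau)^{3/2}<210\,\tau^{3/2},
$$
contrary to the hypothesis. So fewer than $\ell$ indices are good, and at least $L/5$ are not. For each of these, $g$ takes a value in $5^k\mathcal Z$. ∎

**Lemma A.2 *(Time constant)*.** If $K$ has order $n$ and the closed loop has spectral radius $\rho<1$, then $\tau(K)\le50n/(1-\rho)$.

*Proof.* We use the Bernstein–Walsh argument. Each entry of $M_K$ has the form $f(\zeta)=\psi(\zeta)/\prod_{i=1}^{2n}(1-\mu_i\zeta)$, where $|\mu_i|\le\rho$ and $\psi$ is a polynomial of degree at most $2n$. Write $f=f_1f_2$, with
$$
f_1=\prod_i\frac{\zeta-\bar\mu_i}{1-\mu_i\zeta},\qquad f_2=\frac{\psi(\zeta)}{\prod_i(\zeta-\bar\mu_i)}.
$$
The function $f_2$ is analytic on $|\zeta|\ge1$, including infinity, and $|f_2|=|f|$ on the unit circle. Its mean square on a circle of radius $R>1$ is therefore at most $\sum_t|f_t|^2$.

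Take $\tau=50n/(1-\rho)$ and $R=e^{1/\tau}=1+h$, so that $h\le(1-\rho)/(25n)$. On $|\zeta|=R$, each factor of $f_1$ has modulus at most
$$
\frac{R-\rho}{1-\rho R}\le1+\frac{4h}{1-\rho}.
$$
Thus $|f_1|^2\le e^{16/25}<2$, and $\sum_tR^{2t}|f_t|^2\le2\sum_t|f_t|^2$. Summing over the entries gives (6). ∎

**Lemma A.3 *(Least squares)*.** Assume (A1), and let $\Delta$ be the estimation error, arranged as in (F3). If $c_0$ is large enough and $\beta\le1$, then with probability at least $1-\delta$,
$$
\tfrac12\Gamma\preceq\hat\Gamma\preceq\tfrac32\Gamma,\qquad\|W^{-1/2}\Delta\Gamma^{1/2}\|\le\beta,\qquad(1-\beta)W\preceq\hat W\preceq(1+\beta)W. \tag{10}
$$

*Proof.* Put $D=d+\log(1/\delta)$, so that $N\ge c_0^2D$. For a unit vector $b$, the sum $\sum_t(b^{\mathsf T}\Gamma^{-1/2}\xi(t))^2$ over one trajectory is a nonnegative Gaussian quadratic form of mean one. It is therefore subexponential with an absolute constant. Bernstein's inequality and a $1/4$-net of the sphere [23] give the first claim with probability at least $1-\delta/3$.

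Let $e(t)=W^{-1/2}(w(t),v(t))$ and $H=\sum e(t)\xi(t)^{\mathsf T}\Gamma^{-1/2}$, summed over all data. Each $e(t)$ is standard Gaussian and independent of $\xi(t)$ and of the past. For unit vectors $a,b$ and real $s$, it follows that
$$
\mathbb E\exp\Big(s\,a^{\mathsf T}Hb-\tfrac{s^2N}{2}\,b^{\mathsf T}\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}b\Big)=1.
$$
Hence $\mathbb P[a^{\mathsf T}Hb>h,\ \hat\Gamma\preceq\frac32\Gamma]\le e^{-h^2/(3N)}$. A union bound over two nets gives $\|H\|=O(\sqrt{ND})$, with additional failure probability at most $\delta/3$.

By the normal equations, each of the two normalized regression errors is at most $2\|H\|/N$. This proves the second claim.

With probability at least $1-\delta/3$, the empirical covariance of the $NT$ vectors $e(t)$ is within $O(\sqrt{D/N})$ of the identity [23]. Replacing noises by residuals changes each diagonal block by at most $2\|H\|^2/(N^2T)=O(D/N)$. This proves the third claim. ∎

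### B. Safe learners return controllers of small gain

Fix a general experiment and the true plant $\theta$. Let $\theta+\Delta$ denote a perturbation as in (F3), with unchanged covariances. By the chain rule, the divergence between the two data distributions is
$$
\mathrm{KL}(\theta,\theta+\Delta)=\tfrac12\,\mathbb E_\theta\sum\|W^{-1/2}\Delta\xi(t)\|^2. \tag{11}
$$

Let $\mathcal B$ be a nonempty subset of $\{xw,uw,xv\}$. These three blocks of $\Phi_K$ are probed by perturbations of $A$, $B$, and $C$, respectively. For the signals that occur in $\mathcal B$, choose positive definite matrices
$$
G_x\succeq\mathbb E_\theta\sum x(t)x(t)^{\mathsf T},\qquad G_u\succeq\mathbb E_\theta\sum u(t)u(t)^{\mathsf T}.
$$

**Proposition B.1.** Let $\theta_0$ be a perturbation of $\theta$ with $\mathrm{KL}(\theta,\theta_0)\le1$. Let $\tau\ge1$ and $\delta\le\delta_0$. Call $K$ *tame* if it stabilizes $\theta_0$ and its closed loop with $\theta_0$ satisfies
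$$
\big\|G_i^{-1/2}\Phi_{ij}(\zeta)W_j^{1/2}\big\|_{\mathrm F}^2\le\frac{c_4\,d^2\tau^3}{\log(1/\delta)}\qquad\text{for all }ij\in\mathcal B,\ |\zeta|\le e^{-1/\tau}. \tag{12}
$$
Under $\theta$, a $\delta$-safe learner returns a controller that is not tame with probability less than $1/2$.

*Proof.* Set
$$
c_5=\frac1{1080\,|\mathcal Z|},\qquad s_0^2=\frac{c_5}{8}\log(1/\delta),\qquad \sigma_0=\min_{\sigma\in\mathcal Z}|\sigma|.
$$

*(i) A random nearby plant.* With probability $1/2$, let $\theta'=\theta_0$. Otherwise, draw independently a uniform block $ij\in\mathcal B$, the variable $\omega$ of Lemma A.1, and uniform sign vectors $a,b$ normalized to unit length. Add
$$
s\,W_j^{1/2}ab^{\mathsf T}G_i^{-1/2},\qquad s=s_0\sigma_0/\omega,
$$
to the corresponding matrix of $\theta_0$, and call the result $\theta'$. This random plant takes finitely many values. Since $|s|\le s_0$, (11) gives
$$
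\mathrm{KL}(\theta,\theta')\le2\,\mathrm{KL}(\theta,\theta_0)+s_0^2\le2+s_0^2. \tag{13}
$$

*(ii) A controller that is not tame fails on $\theta'$ with probability at least $c_5$.* This is clear if it does not stabilize $\theta_0$. Otherwise, (12) fails for some block at some point $\zeta_*$. Let $X$ be the matrix inside the norm there. That block is perturbed with probability at least $1/6$.

The variable $Z=|b^{\mathsf T}Xa|^2$ has mean at least $\|X\|_{\mathrm F}^2/d^2$. For independent signs $\epsilon_k$ and vectors $h_k$, we have $\mathbb E\|\sum_k\epsilon_kh_k\|^4\le3(\sum_k\|h_k\|^2)^2$. Applying this twice gives $\mathbb EZ^2\le9(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/36$.

On that event, consider
$$
g(\zeta)=s_0\sigma_0\,b^{\mathsf T}G_i^{-1/2}\Phi_{ij}(\zeta)W_j^{1/2}a.
$$
It is analytic on $\mathbb D$ and vanishes at $0$ by (F2). For $c_4$ large enough,
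$$
|g(\zeta_*)|^2\ge c_4c_5\sigma_0^2\tau^3/16>210^2\tau^3.
$$
By Lemma A.1, with probability at least $1/(5|\mathcal Z|)$ there is a point $\zeta\in\mathbb D$ with $g(\zeta)=\omega$. The perturbation has rank one, so
$$
\det(I-\Delta\Phi_K(\zeta))=1-g(\zeta)/\omega=0.
$$
By (F3), the perturbed closed loop has the unstable eigenvalue $1/\zeta$. The three probabilities multiply to $c_5$.

*(iii) Change of measure.* Suppose that, under $\theta$, the learner returns a controller that is not tame with probability at least $1/2$. Consider the event that it returns a controller that fails to stabilize $\theta'$.

If the data come from $\theta$, independently of $\theta'$, this event has probability at least $c_5/2$. If the data come from $\theta'$, safety bounds its probability by $\delta$. The data-processing inequality and (13) give
$$
\frac{c_5}{2}\log(1/\delta)-\log2\le2+\frac{c_5}{8}\log(1/\delta).
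$$
This is false for all $\delta\le\delta_0$ when $\delta_0$ is small enough. ∎

### C. Proof of Theorems III.1 and III.2

*(i) Lower bounds.* We treat both theorems together by letting $\lambda\in(0,\infty]$. Apply Proposition B.1 with $\theta_0=\theta$, all three blocks, $G_i=N\Gamma_i$, and $\tau=\tau_\lambda$. The learner succeeds with probability at least $1/2$, and it returns a controller that is not tame with probability less than $1/2$. Hence there is a tame $K$, which moreover satisfies $J(K)\le J_\lambda$ if $\lambda<\infty$.

Write $M^\lambda=M_{K_\lambda}$ and $\langle M,M'\rangle=\sum_t\mathrm{tr}(M_t^{\mathsf T}M_t')$. We claim that
$$
\langle M^\lambda,M_K\rangle\ge V_\lambda. \tag{14}
$$
By (F1), $\Phi_{K_\lambda}$ minimizes a quadratic form over an affine set that contains $\Phi_K$. For $\lambda=\infty$, the first-order condition is (14) with equality. For $\lambda<\infty$, it reads
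$$
\langle\Phi_{K_\lambda},\Phi_K\rangle_J+\lambda\langle M^\lambda,M_K\rangle=J_\lambda+\lambda V_\lambda,
$$
where $\langle\cdot,\cdot\rangle_J$ is the bilinear form of $J$. The first term is at most $\sqrt{J_\lambda J(K)}\le J_\lambda$, which proves (14).

Tameness does not bound the $uv$ block directly. However, the Kalman filter uses $y$ only through $C^{\mathsf T}R_v^{-1}y$. Therefore $M^\lambda_{uv}=M^\lambda_{uv}\bar C\bar C^\dagger$, where $\bar C\bar C^\dagger$ is an orthogonal projection. So (14) remains true for the map $\tilde M$ obtained from $M_K$ by replacing its $uv$ block with
$$
M_{K,uv}\bar C\bar C^\dagger=M_{K,uw}(zI-\bar A)\bar C^\dagger.
$$
This equality follows from (F2).

Let $r=e^{-1/\tau_\lambda}$. On $|\zeta|=r$ we have $|z|\le3$, so (12) and Parseval's identity give
$$
\sum_tr^{2t}\|\tilde M_t\|_{\mathrm F}^2\le3\nu N\,\frac{c_4d^2\tau_\lambda^3}{\log(1/\delta)}. \tag{15}
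$$
By (14), the Cauchy–Schwarz inequality, and (6),
$$
V_\lambda^2\le\Big(\sum_tr^{-2t}\|M^\lambda_t\|_{\mathrm F}^2\Big)\Big(\sum_tr^{2t}\|\tilde M_t\|_{\mathrm F}^2\Big)\le2V_\lambda\sum_tr^{2t}\|\tilde M_t\|_{\mathrm F}^2.
$$
Together with (15), this proves both lower bounds with $c_1=1/(6c_4)$.

*(ii) Upper bounds.* The learner abstains unless $\beta\le\eta\le1/20$. In that case (10) holds with probability at least $1-\delta$ for every plant satisfying (A1). We work on that event.

Let $K$ be feasible. Then (8) and (10) give $\|\Gamma^{-1/2}\hat\Phi_KW^{1/2}\|_\infty\le2\eta/\beta$, and so
$$
\|W^{-1/2}\Delta\hat\Phi_KW^{1/2}\|_\infty\le2\eta<1.
$$
Apply (F3) to the estimated plant, with perturbation $-\Delta$. It shows that $K$ stabilizes the true plant, which proves safety. It also gives
$$
J(K)\le(1-2\eta)^{-2}(1-\eta)^{-1}\hat J(K). \tag{16}
$$

Now let $K'$ be any stabilizing controller, and put $\gamma=\|M_{K'}\|_\infty$. By the Cauchy–Schwarz inequality and (6),
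$$
\gamma^2\le\frac{2V(K')}{1-e^{-2/\tau(K')}}\le4\tau(K')V(K').
$$
If $c_2$ is large enough, the assumed sample size implies $\beta\le\eta$ and $\beta\gamma\le\eta/2$. By (F3) and (10), $K'$ then stabilizes the estimated plant and satisfies
$$
\|\hat\Gamma^{-1/2}\hat\Phi_{K'}\hat W^{1/2}\|_\infty\le2\gamma\le\eta/\beta,\qquad\hat J(K')\le(1+\eta)(1-\eta)^{-2}J(K').
$$
Thus $K'$ is feasible, and the learner does not abstain. By (16), its output has cost at most
$$
(1+\eta)^2(1-2\eta)^{-2}(1-\eta)^{-3}J(K')\le(1+\varepsilon)J(K').\qquad∎
$$

### D. Proof of Corollary III.3

Every $x(t)$ has covariance at least $I$, so $\Gamma_x\succeq TI$, while $\Gamma_u=TI$. Hence $TV$ is an LQG cost with weights $(Q,I)$ for some $0\prec Q\preceq I$. In particular, $V(K)\le J(K)/T$.

We first locate the closed-loop poles for any such $Q$. Let $G(z)=(zI-A)^{-1}B$ and
$$
\Pi(z)=I+G(1/z)^{\mathsf T}QG(z).
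$$
By the return-difference identity, an LQR pole $z_0\ne0$ satisfies $\det\Pi(z_0)=0$, provided that neither $z_0$ nor $1/z_0$ is an eigenvalue of $A$.

On the unit circle, $\Pi(z)\succeq I$. Let $z_0=(1-h)z$, with $|z|=1$ and $0\le h<1/(10\kappa^5)$. The resolvents of $A$ at $z_0$ and $1/z_0$ exist and have norm at most $2\kappa$. The resolvent identity gives $\|\Pi(z_0)-\Pi(z)\|\le10\kappa^5h<1$. So $z_0$ is not an LQR pole.

The same argument for $(A^{\mathsf T},C^{\mathsf T})$ covers the filter poles. By Lemma A.2, both $K_\infty$ and the optimal controller have time constant at most $500n\kappa^5$. Claim (ii) now follows from Theorem III.2(ii), applied to the optimal controller.

For claim (i), the first identity in (F2), evaluated on the unit circle, shows that every stable closed loop satisfies in steady state
$$
\mathbb E\|x\|^2\le2\kappa^4\,\mathbb E\|u\|^2+2n\kappa^2.
$$
Under $K_\infty$ we have $\mathbb E\|u\|^2\le TV_\infty$. Hence $J^*\le3\kappa^4TV_\infty+2n\kappa^2$. Since $\nu\le17\kappa^4$, Theorem III.1(i) gives the claim. ∎

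### E. Proof of Theorem III.4

Let $P$ solve the control Riccati equation, with gain $F$. Let $S$ and $S_f\preceq S$ be the steady-state prediction and filtering error covariances. The separation principle gives
$$
J^*=\mathrm{tr}\,P+\mathrm{tr}\big(F^{\mathsf T}(I+B^{\mathsf T}PB)FS_f\big),
$$
where $F^{\mathsf T}(I+B^{\mathsf T}PB)F\preceq A^{\mathsf T}PA$. The closed-loop state covariance dominates $S$. Therefore
$$
\max\{\mathrm{tr}\,P,\mathrm{tr}\,S\}\le J^*\le\mathrm{tr}\,P\,\big(1+\kappa^2\,\mathrm{tr}\,S\big). \tag{17}
$$

*(i)* Proposition B.1 bounds closed-loop maps only on a disc of radius $r<1$. We compensate by centering it at a slightly more unstable plant. Set
$$
\tau=3\kappa\sqrt{1+\mathcal E},\qquad r=e^{-1/\tau},\qquad\theta_0=(A/r,\,B/r,\,C).
$$
This perturbation has norm at most $3\kappa/\tau$, so $\mathrm{KL}(\theta,\theta_0)\le1/2$ by (11). Apply Proposition B.1 with all three blocks and $G_x=(1+\mathcal E)I_n$, $G_u=(1+\mathcal E)I_m$. We obtain a controller whose closed loop with $\theta_0$ satisfies
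$$
\sum_tr^{2t}\|\Phi_{ij,t}\|_{\mathrm F}^2\le\Lambda:=c_4d^2\tau^3(1+\mathcal E),\qquad ij\in\{xw,uw,xv\}.
$$

For $t\ge1$, define $X_t=r^{t-1}\Phi_{xw,t}$, $U_t=r^{t-1}\Phi_{uw,t}$, and $L_t=r^t\Phi_{xv,t}$. By (F2) for $\theta_0$,
$$
X_1=I,\qquad X_{t+1}=AX_t+BU_t,\qquad X_{t+1}=X_tA+L_tC.
$$
Thus $(X_t,U_t)$ is a square-summable trajectory of the true pair $(A,B)$ that starts at $I$. Likewise, $(X_t^{\mathsf T},L_t^{\mathsf T})$ is one for $(A^{\mathsf T},C^{\mathsf T})$. The least sums of squares of such trajectories are $\mathrm{tr}\,P$ and $\mathrm{tr}\,S$. Both traces are therefore at most
$$
2e^2\Lambda=O\big(d^2\kappa^3(1+\mathcal E)^{5/2}\big).
$$
Substituting into (17) proves (i).

*(ii)* For $T=1$ we have $\Gamma=I$, so $V_\infty=J^*\ge1$. The Riccati equation gives
$$
P\succeq(A+BF)^{\mathsf T}P(A+BF)+I.
$$
By (17), every eigenvalue $\mu$ of $A+BF$ then satisfies $|\mu|^2\le1-1/J^*$. The dual equation gives the same bound for the filter poles. Lemma A.2 yields $\tau_\infty\le100nJ^*$. Since $\mathcal E=N(n+m)$, the claim follows from Theorem III.1(ii). ∎

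### F. Proof of Theorem III.5 and of the claims in Example 1

Apply Proposition B.1 with $\theta_0=\theta$, $\mathcal B=\{uw\}$, $\tau=n$, and $G_u=hI$ for any $h>\mathcal E_u$. Only $B$ is perturbed. With $r=e^{-1/n}$, letting $h\downarrow\mathcal E_u$ gives
$$
\mathcal E_u\ge\frac{\log(1/\delta)}{c_4d^5}\,\inf_K\max_{|\zeta|\le r}\|\Phi_{uw}(\zeta)Q_w^{1/2}\|_{\mathrm F}^2, \tag{18}
$$
where the infimum is over stabilizing controllers.

*Theorem III.5.* Fix a stabilizing $K$, and let $f(\zeta)=\det(I+\Phi_{uw}(\zeta)B)$, so that $f(0)=1$. The perturbation $\Delta_B=-B$ disconnects the controller from the plant. By (F3), $f$ therefore vanishes at $1/\mu_i$ for every eigenvalue $\mu_i$ of $A$ with $|\mu_i|>1$, counting multiplicity. Jensen's formula gives
$$
\max_{|\zeta|=r}|f(\zeta)|\ge\prod_i\max\{1,r|\mu_i|\}\ge\mathcal M(A)/e.
$$
By (F2), $\Phi_{uw}B=\Phi_{uv}C(zI-A)^{-1}B$ has rank at most $q$. Hence
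$$
|f(\zeta)|\le\big(1+\|\Phi_{uw}(\zeta)Q_w^{1/2}\|\,\|Q_w^{-1/2}B\|\big)^q.
$$
Combining these two inequalities with (18) proves the theorem. ∎

*Example 1, time-invariant controllers.* Let $g$ be the first entry of the row vector $\Phi_{uw}$. Evaluate row $i$ of the first identity in (F2) at $\zeta_i$. This gives $g(\zeta_1)=-1$ and $g(\zeta_i)=0$ for $i>1$.

The disc of radius $1/(2n)$ about $\zeta_1$ lies in $\{|\zeta|\le r\}$. It contains these $n-1$ zeros, each within $1/n^2$ of its center. Jensen's formula on this disc gives $\max_{|\zeta|\le r}|g|\ge(n/2)^{n-1}$. By (18), $\mathcal E_u\ge n^{\Omega(n)}$.

*Example 1, periodic controllers.* Apply $u=1$ for $O(\log(n/\delta))$ steps, and let $\hat B$ be the average of $x(t+1)-Ax(t)$. Whatever $B$ is, $\max_i|\hat B_i-B_i|\le1/40$ with probability at least $1-\delta$. Abstain unless $|\hat B_i|\ge1/2$ for all $i$. On this event the learner does not abstain for the plant of the example.

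The pair $(A,\hat B)$ is controllable, because $A$ is diagonal with distinct eigenvalues. Every $n$ steps, read $y$ and apply the $n$ inputs that would steer the state $y$ to zero under $(A,\hat B)$. In the absence of noise, one period multiplies $x_i$ by
$$
\zeta_i^{-n}\big(1-B_i/\hat B_i\big).
$$
This factor has modulus at most $16/20<1$, so the periodic closed loop is exponentially stable. ∎
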